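\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\newcommand{\xvec}{{\bf x}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\zerovec}{{\bf 0}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Observation- and Control-Node Bounds for Leaky-ReLU Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the node bounds of Sun, Ching, Azuma, and Akutsu for Leaky rectified linear unit (Leaky-ReLU) networks. Their main result says that a network with $n$ nodes, maximum indegree $K$, and $N$ strongly connected components without outgoing edges is observable from $N+\lfloor (K-1)(n-N)/K\rfloor$ nodes. We replace their greedy selection by a fixed rule: number the nodes breadth-first, starting with one node from each of these components, and after the first $N$ nodes leave every $K$-th node unmeasured. The count is then immediate, and observability follows by substitution. On the edge-reversed graph, the same rule proves the corresponding bound on control nodes for maximum outdegree $K$, with no appeal to duality. We also show that, for $K\geq2$, both bounds are attained for all feasible $n$ and $N$, and that one node suffices in the best case. The observability results hold for all injective activation functions, and the controllability results for all bijective ones.
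\end{abstract}

\section{Introduction}
Sensors and actuators are costly, so it is natural to ask how few nodes of a dynamical network must be measured to recover its state, and how few must be actuated to steer it. For a class of networks, an answer consists of bounds valid throughout the class, together with networks that attain them.

For activation-based networks, observation-node bounds have been obtained for linear threshold and ReLU functions \cite{sun-relu}. Sun, Ching, Azuma, and Akutsu \cite{sun} treated Leaky-ReLU networks and found the worst-case value $N+\lfloor (K-1)(n-N)/K\rfloor$ and the best-case value one, for observation and for control. Here, $n$ is the number of nodes, $K$ is the maximum indegree, and $N$ is the number of strongly connected components without outgoing edges; for control, $K$ and $N$ refer to the edge-reversed graph. Their upper bound comes from a greedy procedure that visits the components one by one and maintains three node labels. It is analyzed for $K=2$ and extended to larger $K$ through a list of $K$ cases. The control bound is then inferred from duality.

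For linear networks, controllability for all admissible weights is characterized by zero forcing \cite{monshizadeh,trefois}, a process in which a colored node with exactly one uncolored out-neighbor colors that out-neighbor. The procedure in \cite{sun} in effect builds a zero forcing set of the reversed graph. The same numerical bound was proved earlier for zero forcing in oriented graphs by Caro, Davila, and Pepper \cite[Theorem~2.8 and Corollary~2.9]{cdp}, following \cite{cp}. Their proof is also greedy: it runs the process, adds nodes whenever the process stalls, and bounds the proportion of added nodes.

Both arguments interleave the selection of nodes with a record of what can already be deduced. We show that this is unnecessary. Once the nodes are in breadth-first order, the positions to omit form an arithmetic progression that depends only on $n$, $N$, and $K$. Breadth-first numbering is a classical way of giving a sparse matrix a staircase shape \cite{cuthill}, and zero forcing sets have been read off from random node orders in \cite{gentner}. The triangular pattern that we obtain is a directed version of the Z-sequences of \cite{bresar}. The idea of solving one update equation for one state is taken from \cite{sun}.

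The contributions of this paper are the following.
\begin{itemize}
\item[(i)] We prove the observation-node bound for all $K\geq1$ at once, by omitting every $K$-th node. There is no forcing process, no distinction of cases, and no estimate of proportions.
\item[(ii)] We prove the control-node bound from the same numbering by constructing the steering trajectory. This step needs a proof of its own, because edge reversal does not in general turn an observable Leaky-ReLU network into a controllable one (Remark~\ref{rem:dual}).
\item[(iii)] We recover the exact worst-case values for $K\geq2$ by a dimension count, and the best-case value one from the proofs of (i) and (ii).
\end{itemize}
The bounds themselves are those of \cite{sun}, but no result of that paper or of the zero forcing literature is used below. We do not revisit the further example families or the comparison with ReLU networks in \cite{sun}.

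\section{Problem Formulation}
We write $\iv{a}{b}$ for the set of integers $k$ with $a\leq k\leq b$. A Leaky-ReLU network on the nodes $V=\{x_1,\ldots,x_n\}$ is given by
\begin{equation}\label{eq:net}
x_i(t+1)=\rho\Big(\sum_{k=1}^{n}a_{i,k}x_k(t)+b_i\Big),\qquad i\in\iv{1}{n},
\end{equation}
where $a_{i,k},b_i\in\mathbb R$ and $\rho(s)=\max(s,\alpha s)$ with $0<\alpha<1$. Note that $\rho$ is a bijection of $\mathbb R$. We call (\ref{eq:net}) the \emph{equation of $x_i$ at time $t$}, and put $\xvec(t)=(x_1(t),\ldots,x_n(t))$ and $A=(a_{i,k})$. The nonzero weights are positive in \cite{sun}, but their signs play no role here.

The underlying graph $G=(V,E)$ has an edge $(x_k,x_i)$ exactly when $a_{i,k}\neq0$, in which case $x_k$ is an \emph{in-neighbor} of $x_i$. Self-loops are allowed. As in \cite{sun}, a strongly connected component (SCC) that no edge leaves is called a \emph{top SCC}. Since the SCCs form a finite acyclic graph, every node has a directed path, possibly of length zero, into a top SCC.

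The two problems are as follows.
\begin{itemize}
\item \textbf{Observation nodes.} The network is \emph{observable} from $S\subseteq V$ if the values $x_i(t)$ with $x_i\in S$ and $t\geq0$ determine $\xvec(0)$. We seek bounds on the least size of such a set.
\item \textbf{Control nodes.} For each $x_i\in S$, replace the equation of $x_i$ by $x_i(t+1)=u_i(t)$, where $u_i(t)\in\mathbb R$ is a free input. The network is \emph{controllable} from $S$ if every initial state can be driven to every target state $\xvec^*\in\mathbb R^n$ in finite time. Again, we seek bounds on the least size of such a set.
\end{itemize}

Given $n$, $N$, and $K\geq1$, we always set
\begin{equation}\label{eq:m}
m=\left\lceil\frac{n-N}{K}\right\rceil,
\qquad\text{so that}\qquad
n-m=N+\left\lfloor\frac{(K-1)(n-N)}{K}\right\rfloor .
\end{equation}
Thus, the task is to leave $m$ nodes out of $S$. This is exactly the number of terms of the progression $N+1,\,N+1+K,\,N+1+2K,\ldots$ that do not exceed $n$. We denote these terms by $j_1<\cdots<j_m$.

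\section{Tight Bounds on the Number of Observation Nodes}\label{sec:obs}
In this section, $K$ is the maximum indegree and $N$ is the number of top SCCs of $G$.

We begin with an example. Let the sets of in-neighbors of $x_1,\ldots,x_6$ be
\[
\{x_2,x_3\},\quad\{x_3,x_4\},\quad\{x_1,x_5\},\quad\{x_5,x_6\},\quad\{x_2\},\quad\{x_4\},
\]
so that $K=2$ and $N=1$. Leave every second node unmeasured, namely $x_2,x_4,x_6$. The equation of $x_1$ yields $x_2$, then that of $x_2$ yields $x_4$, and then that of $x_4$ yields $x_6$. Every network behaves in this way once it is numbered breadth-first.

\begin{lemma}\label{lem}
The nodes of any directed graph with maximum indegree $K\geq1$ and $N$ top SCCs can be numbered so that, for each $r\in\iv{1}{m}$, there is an index $i_r$ with
\begin{equation}\label{eq:stair}
i_r<j_r,\qquad (x_{j_r},x_{i_r})\in E,\qquad (x_{j_s},x_{i_r})\notin E\ \text{ for all } s>r.
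\end{equation}
\end{lemma}
(Proof) Let $x_1,\ldots,x_N$ consist of one node from each top SCC. In step $i=1,2,\ldots$, give the next unused numbers to the unnumbered in-neighbors of $x_i$. Every node has a path to one of $x_1,\ldots,x_N$, so every node receives a number.

Let $i_r$ be the step that assigns the number $j_r$. Then $i_r<j_r$ and $(x_{j_r},x_{i_r})\in E$. When this step ends, all in-neighbors of $x_{i_r}$ have numbers. These numbers are less than $j_r+K$, because one step assigns at most $K$ numbers. On the other hand, $j_s\geq j_r+K$ for $s>r$.
\qed

\begin{theorem}\label{thm:obs}
Every Leaky-ReLU network with maximum indegree $K\geq1$ and $N$ top SCCs is observable from a set of $N+\lfloor (K-1)(n-N)/K\rfloor$ nodes. Measurements at the times $t\in\iv{0}{m}$ suffice.
\end{theorem}
(Proof) Number the nodes by Lemma~\ref{lem}, and measure all of them except $x_{j_1},\ldots,x_{j_m}$. The equation of $x_{i_r}$ gives
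\[
x_{j_r}(t)=\frac{1}{a_{i_r,j_r}}\Big(\rho^{-1}\big(x_{i_r}(t+1)\big)-b_{i_r}-\sum_{k\neq j_r}a_{i_r,k}\,x_k(t)\Big).
\]
By (\ref{eq:stair}), every unmeasured node on the right is one of $x_{j_1},\ldots,x_{j_{r-1}}$. By induction on $r$, the measurements therefore determine $x_{j_r}(t)$ for all $t\in\iv{0}{m-r}$. In particular, they determine $\xvec(0)$.
\qed

The observation nodes are found in time $O(n+|E|)$, since the SCCs can be computed in this time \cite{tarjan} and the numbering inspects each edge once.

Next, we turn to the worst case. As in \cite{sun,cdp}, the extremal networks are built from trees.

\begin{proposition}\label{prop:obs-worst}
Let $K\geq2$, $N\geq1$, and $n\geq N+K-1$. Some $n$-node Leaky-ReLU network with positive edge weights, maximum indegree $K$, and $N$ top SCCs requires $N+\lfloor (K-1)(n-N)/K\rfloor$ observation nodes.
\end{proposition}
(Proof) Take the edges $(x_j,x_{\lceil (j-N)/K\rceil})$ for $j\in\iv{N+1}{n}$, and add a self-loop at $x_1$ if $n=N+K-1$. Choose any positive weights and any biases. The maximum indegree is $K$, attained at $x_1$. Every edge other than the loop lowers the index, so the top SCCs are $\{x_1\},\ldots,\{x_N\}$.

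Only the first $m$ rows of $A$ are nonzero. Hence, if $|S|<n-m$, the conditions $A\zvec=\zerovec$ and $z_i=0$ for $x_i\in S$ amount to fewer than $n$ homogeneous linear equations, and they have a solution $\zvec\neq\zerovec$. The trajectories starting at $\zerovec$ and $\zvec$ agree on $S$ at time $0$ and coincide from time $1$ on.
\qed

\begin{remark}
The condition $n\geq N+K-1$ excludes no network. A top SCC that contains an in-neighbor of $x_i$ also contains $x_i$. Thus, the $K$ in-neighbors of a node of maximum indegree avoid at least $N-1$ top SCCs.
\end{remark}

Finally, a network is never observable from the empty set, so the following result shows that the best-case value is one.

\begin{proposition}\label{prop:obs-best}
Let $n\geq K\geq1$. Some $n$-node Leaky-ReLU network with positive edge weights and maximum indegree $K$ is observable from one node.
\end{proposition}
(Proof) Take the edges $(x_{r+1},x_r)$ for $r\in\iv{1}{n-1}$ and $(x_k,x_n)$ for $k\in\iv{1}{K}$, with any positive weights and any biases. The proof of Theorem~\ref{thm:obs} applies to any list of pairs $(i_r,j_r)$ that satisfies (\ref{eq:stair}) with $j_r$ increasing. The $n-1$ pairs $(r,r+1)$ form such a list, so it is enough to measure $x_1$.
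\qed

\section{Tight Bounds on the Number of Control Nodes}\label{sec:con}
In this section, $K$ is the maximum outdegree of $G$, and $N$ is the number of top SCCs of the graph $G'$ obtained by reversing all edges.

The idea is to append the target to an uncontrolled trajectory and then correct the violated equations one node at a time. Each correction treats an in-neighbor as an input, as in the examples of \cite[Section~4]{sun} and in the technique known as backstepping (see, e.g., \cite{sontag}). Lemma~\ref{lem} ensures that no correction undoes an earlier one.

\begin{theorem}\label{thm:con}
Every Leaky-ReLU network with maximum outdegree $K\geq1$ whose edge-reversed graph has $N$ top SCCs is controllable from a set of $N+\lfloor (K-1)(n-N)/K\rfloor$ nodes. Every target can be reached at time $m+1$.
\end{theorem}
(Proof) Number the nodes by applying Lemma~\ref{lem} to $G'$, and control all of them except $x_{j_1},\ldots,x_{j_m}$. Condition (\ref{eq:stair}) now reads
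\begin{equation}\label{eq:stair2}
i_r<j_r,\qquad a_{j_r,i_r}\neq0,\qquad a_{j_s,i_r}=0\ \text{ for all } s>r.
\end{equation}
It suffices to find a sequence $\xvec(0),\ldots,\xvec(m+1)$ from the given initial state to $\xvec^*$ that satisfies the equations of $x_{j_1},\ldots,x_{j_m}$ at all $t\in\iv{0}{m}$. The inputs $u_i(t)=x_i(t+1)$ then produce this sequence.

Start with the trajectory $\xvec(0),\ldots,\xvec(m)$ of (\ref{eq:net}), followed by $\xvec(m+1)=\xvec^*$. For $r=m,m-1,\ldots,1$ in turn, overwrite
\[
x_{i_r}(t)\leftarrow\frac{1}{a_{j_r,i_r}}\Big(\rho^{-1}\big(x_{j_r}(t+1)\big)-b_{j_r}-\sum_{k\neq i_r}a_{j_r,k}\,x_k(t)\Big),\qquad t\in\iv{r}{m}.
\]
After this round, the equation of $x_{j_r}$ holds at $t\geq r$ by construction. It also holds at $t<r$, because no entry of $\xvec(0),\ldots,\xvec(r)$ other than $x_{i_r}(r)$ has been overwritten so far, and $i_r\neq j_r$. The equations of the nodes $x_{j_s}$ with $s>r$ remain true, because by (\ref{eq:stair2}) the node $x_{i_r}$ occurs on neither side of them. Hence, all the required equations hold after the last round, and $\xvec(0)$ and $\xvec(m+1)$ have not been changed.
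\qed

The worst and best cases are obtained from the networks of Section~\ref{sec:obs}.

\begin{proposition}\label{prop:con-worst}
Let $K\geq2$, $N\geq1$, and $n\geq N+K-1$. Some $n$-node Leaky-ReLU network with positive edge weights, maximum outdegree $K$, and $N$ top SCCs in its edge-reversed graph requires $N+\lfloor (K-1)(n-N)/K\rfloor$ control nodes.
\end{proposition}
(Proof) Reverse the edges of the network in Proposition~\ref{prop:obs-worst}. Then $A$ has rank at most $m$. At all times $t\geq1$, the vector $(\rho^{-1}(x_i(t)))_{x_i\notin S}$ therefore lies in one fixed affine subspace of dimension at most $m$. If $|S|<n-m$, this subspace is proper, so some target cannot be reached from any other state.
\qed

Without control nodes, a given initial state leads to only countably many states. Thus, at least one control node is needed, and the best-case value is again one.

\begin{proposition}\label{prop:con-best}
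Let $n\geq K\geq1$. Some $n$-node Leaky-ReLU network with positive edge weights and maximum outdegree $K$ is controllable from one node.
\end{proposition}
(Proof) Reverse the edges of the network in Proposition~\ref{prop:obs-best}. The $n-1$ pairs $(i_r,j_r)=(r,r+1)$ satisfy (\ref{eq:stair2}) with $j_r$ increasing, which is all that the construction in Theorem~\ref{thm:con} uses. Hence, it is enough to control $x_1$.
\qed

The next remark is not needed for the bounds. It explains why Theorem~\ref{thm:con} cannot simply be deduced from Theorem~\ref{thm:obs} by the duality familiar from linear systems.

\begin{remark}\label{rem:dual}
The network
\begin{align*}
x_1(t+1)&=\rho\big(x_2(t)+x_3(t)\big),\\
x_2(t+1)&=\rho\big(\tfrac12x_2(t)+1\big),\\
x_3(t+1)&=\rho\big(\tfrac12x_3(t)-1\big)
\end{align*}
is observable from $x_1$. Indeed, let $\delta(t)$ be the difference of two trajectories that agree on $x_1$, so that $\delta_2(t)+\delta_3(t)=0$ for all $t$. The update maps of $x_2$ and $x_3$ are contractions with a positive and a negative fixed point, respectively. For large $t$, we thus have $\delta_2(t+1)=\delta_2(t)/2$ and $\delta_3(t+1)=\alpha\delta_3(t)/2$, which forces $\delta_2(t)=\delta_3(t)=0$. Both maps are injective, so $\delta(0)=\zerovec$.

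After reversing the edges and keeping the weights and biases, we have
\[
x_2(t+1)=\rho\big(x_1(t)+\tfrac12x_2(t)+1\big),\qquad
x_3(t+1)=\rho\big(x_1(t)+\tfrac12x_3(t)-1\big).
\]
The inequality $x_2\geq x_3$ is preserved whatever values $x_1$ takes. Hence, this network is not controllable from $x_1$.
\end{remark}

\section{Extension to Other Activation Functions}
Replace $\rho$ in the equation of $x_i$ by a function $\rho_i:\mathbb R\to\mathbb R$. The proofs above remain valid under the following assumptions.
\begin{itemize}
\item Theorem~\ref{thm:obs} and Proposition~\ref{prop:obs-best} hold if every $\rho_i$ is injective, since $\rho_i^{-1}$ is applied only to values taken by $\rho_i$. The same is true of the lower bound in Proposition~\ref{prop:con-worst}.
\item Theorem~\ref{thm:con} and Proposition~\ref{prop:con-best} hold if every $\rho_i$ is surjective, since any preimage may be used in the correction.
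\item The lower bound in Proposition~\ref{prop:obs-worst} holds for arbitrary $\rho_i$.
\end{itemize}
In particular, we recover the extensions stated in \cite{sun}: the observation-node bounds for injective activation functions, and the control-node bounds for bijective ones.

\section{Conclusions}
We gave a short proof of the bound $N+\lfloor (K-1)(n-N)/K\rfloor$ of \cite{sun} for networks with maximum indegree $K$ and $N$ top SCCs. It rests on one fact: a step of breadth-first search numbers at most $K$ nodes, so it meets an arithmetic progression of difference $K$ at most once. The omitted nodes therefore enter the update equations in triangular order and are recovered by substitution. When $K$ and $N$ are taken from the edge-reversed graph, working through the same triangular pattern backward steers the network to any target. For $K\geq2$, a dimension count shows that neither bound can be lowered.

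\end{document}
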